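# Label Noise SGD Reaches the $\ell_1$ Threshold: Sparse Recovery in Polynomial Time at Any Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

HaoChen, Wei, Lee and Ma proved that SGD with label noise recovers an $r$-sparse vector in a quadratically-parameterized model from an initialization of any scale $\tau$. Their theorem uses $\widetilde O(r^2)$ samples, noise of size at least $\tau^2d^2$, and at least $\tau^4d^4/\epsilon^2$ iterations. Later improvements concern either a vanishing learning rate or a continuous-time model. We analyze the discrete algorithm and find its sample complexity up to a factor $1+o(1)$ as $r$ grows. For every positive noise level, a constant learning rate recovers the ground truth in polynomially many iterations once the sample size exceeds the Donoho–Tanner threshold, which is about $2r\log(d/r)$. Below the threshold, no sufficiently small non-increasing learning rate succeeds, even with early stopping. Annealing the noise reduces the number of iterations to $\widetilde O(r^2/\epsilon^2)$. The proof treats SGD as noisy coordinate descent on a slowly changing convex function of $n$ variables, where $n$ is the sample size.

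## 1 Introduction

An overparameterized model can fit its training set in many ways, and the noise in the optimizer influences which fit is found. HaoChen et al. (2021) established this for the model $f_v(x)=\langle v^{\odot2},x\rangle$. From a large initialization, gradient descent finds a dense interpolator, while SGD with freshly perturbed labels finds the sparse ground truth. Their guarantee is expensive, however. The sample size is quadratic in the sparsity, and the perturbation exceeds the labels by a polynomial factor in the dimension.

Two later works identified the mechanism as weighted $\ell_1$ regularization. Li, Wang and Arora (2022) showed that $O(r\log d)$ samples suffice for a signed version of the model. Their proof passes to the limit of zero learning rate, so it gives no bound on the learning rate or the running time. Pillaud-Vivien, Reygner and Flammarion (2022) proved non-asymptotic bounds for a stochastic differential equation that models the algorithm. Neither result says how many samples the algorithm itself needs when it must stop in polynomial time.

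We answer this question, including the leading constant. The table compares the guarantees for a binary ground truth and initialization $\tau\mathbf 1$. Here $n^\star\approx 2r\log(d/r)$, the constant $\theta>0$ is arbitrary, and the sample sizes in Theorem 2.1 omit an additive $O(\log d)$.

| Result | Samples | Noise level | Iterations |
|---|---|---|---|
| HaoChen et al. | $\widetilde O(r^2)$ | $\ge\widetilde\Theta(\tau^2d^2)$ | $\widetilde O(\tau^4d^4/\epsilon^2)$ at best |
| Li et al. | $O(r\log d)$ | any | no bound |
| Theorem 2.1(a) | $(1+\theta)n^\star$ | any | polynomial; $\widetilde O(\tau^2dr/\epsilon^2)$ at best |
| Theorem 2.1(b) | $(1+\theta)n^\star$ | annealed | $\widetilde O(r^2/\epsilon^2)$ |
| Theorem 2.2 | $O(r\log d)$ | any | $\widetilde O(\tau^4d^2+r^5+r/\epsilon^2)$ at level $1$ |
| Theorem 2.3 | $(1-\theta)n^\star$ | any | no recovery |

The analysis of HaoChen et al. follows each coordinate separately. It bounds the interference from the support by $r$ times the largest correlation between two features, which is about $r/\sqrt n$, and this forces $n\gtrsim r^2$. We follow one dual variable per example instead. In these variables the dynamics is convex, and correlations between features need no separate treatment.

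### 1.1 Additional Related Works

Vaškevičius et al. (2019) and Woodworth et al. (2020) studied this model without noise, where sparsity comes from a small initialization. Blanc et al. (2020) and Damian et al. (2021) related label noise to a penalty on the Hessian, with local or stationary-point guarantees. Stéphanovitch and Stromme (2026) extended the approach of Li et al. to matrix sensing, again in the limit of small learning rate.

Several of our tools are borrowed. Pillaud-Vivien et al. (2022) interpret the continuous dynamics as mirror descent on a weighted Lasso and compare a linear drift with square-root fluctuations. We use both ideas. The relative entropy potential is standard for multiplicative updates (Kivinen and Warmuth, 1997). The passage from averages to the last iterate adapts Shamir and Zhang (2013). The threshold for nonnegative $\ell_1$ minimization is due to Donoho and Tanner (2005), and our Gaussian width computations follow Stojnic (2009), Chandrasekaran et al. (2012) and Amelunxen et al. (2014).

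## 2 Setup and Main Results

### 2.1 Setup and Backgrounds

**Parameterization and data.** The model is $f_v(x)=\langle v^{\odot2},x\rangle$. The ground truth $v^\star\ge0$ has support $S\subset[d]$ of size $r$. We observe independent $x^{(1)},\dots,x^{(n)}\sim\mathcal N(0,I_d)$ with labels $y^{(i)}=f_{v^\star}(x^{(i)})$. We work in the overparameterized regime $1\le r\le d/10$ and $n\le d/3$. The matrix $X$ has rows $x^{(i)}$ and columns $X_k$.

**Initialization.** The vector $v_0$ has arbitrary nonzero entries. By sign symmetry we take them positive. Put $H=\|v_0\|_2^2+\|v^\star\|_2^2$. The *binary setting* is $v^\star\in\{0,1\}^d$ and $v_0=\tau\mathbf 1$ with $\tau\ge1$. There $H=\tau^2d+r$.

**SGD with label noise.** At time $t$, draw $i_t\in[n]$ and $\xi_t\in\{\pm\delta_t\}$ uniformly and independently. A gradient step on $\frac14(f_v(x^{(i_t)})-y^{(i_t)}-\xi_t)^2$ with learning rate $\eta_t$ gives
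$$v_{t+1}=v_t\odot(\mathbf 1-a_tx^{(i_t)}),\qquad a_t=\eta_t(R_t-\xi_t),\qquad R_t=f_{v_t}(x^{(i_t)})-y^{(i_t)}.\tag{1}$$
Schedules are deterministic. For $\delta_t\equiv\delta$ this is Algorithm 1 of HaoChen et al.

**The threshold.** With $G\sim\mathcal N(0,1)$, define
$$n^\star=\min_{L\ge0}\big\{r(1+L^2)+(d-r)\,\mathbb E(G-L)_+^2\big\}.\tag{2}$$
This is the usual formula for the phase transition of nonnegative $\ell_1$ minimization. It satisfies $n^\star=\Theta(r\log(d/r))$, and $n^\star\sim2r\log(d/r)$ as $d/r\to\infty$.

**Notations.** The letters $C,c$ denote positive absolute constants, and $C_\theta$ depends only on $\theta$. Unmarked norms are Euclidean. For accuracy $\epsilon$ and failure probability $\rho$, let
$$\mathsf L=\log(d/\rho)+|\log\epsilon|+|\log\delta|+\max_k|\log v_{0,k}|+\max_{k\in S}|\log v_k^\star|.$$
The term $|\log\delta|$ is omitted when the noise is annealed. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors $C_\theta\mathsf L^C$.

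### 2.2 Main Results

Our main theorem shows that the algorithm succeeds right above the threshold.

**Theorem 2.1.** *Let $\theta\in(0,1]$, $\rho\in(0,1)$ and $0<\epsilon\le\|v^\star\|$. Suppose*
$$n\ge(1+\theta)n^\star+C_\theta\log(d/\rho).\tag{3}$$
*Each of the following choices gives $\|v_T-v^\star\|_2\le\epsilon$ with probability at least $1-\rho$.*

*(a) Any fixed noise level $\delta>0$, with a constant learning rate and horizon*
$$\eta=\widetilde\Theta\Big(\min\Big\{\frac1H,\frac{\epsilon^2}{n\delta^2}\Big\}\Big),\qquad T=\widetilde\Theta\Big(\frac1{\eta^2\delta^2}\Big)=\widetilde O\Big(\frac{H^2}{\delta^2}+\frac{n^2\delta^2}{\epsilon^4}\Big).$$
*In particular, $\delta^2=H\epsilon^2/n$ gives $T=\widetilde O(nH/\epsilon^2)$.*

*(b) An explicit piecewise constant schedule $(\eta_t,\delta_t)$, with $T=\widetilde O(n\|v^\star\|^2/\epsilon^2)$.*

Part (b) reaches any constant relative error in polylogarithmically many passes over the data. The theorem also holds for the signed model $\langle v_+^{\odot2}-v_-^{\odot2},x\rangle$ of Li et al. (2022), with $(|G|-L)_+$ in place of $(G-L)_+$ in (2). See Remark B.1.

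At a fixed noise level, part (a) scales as $\epsilon^{-4}$, whereas the bound of HaoChen et al. scales as $\epsilon^{-2}$. With $O(r\log d)$ samples we recover their rate. The dependence becomes polylogarithmic if the noise is switched off at the end.

**Theorem 2.2.** *In the binary setting, let $n\ge Cr\log d$ and $\epsilon\in(0,1]$. For every fixed $\delta>0$, a three-stage learning rate schedule gives $\|v_T-v^\star\|_2\le\epsilon$ with probability at least $0.99$, where*
$$T=\widetilde O\Big(\frac{H^2+n^3r^2}{\delta^2}+n^3\delta^2+\frac{r\delta^2}{\epsilon^2}\Big).$$
*If the third stage uses no label noise, the last term can be deleted.*

The next theorem is a converse to Theorem 2.1(a).

**Theorem 2.3.** *In the binary setting, let $\theta,\rho\in(0,1)$, $r\ge C_\theta$ and $n\ge C_\theta(1+\log\tau)^2\log(d/\rho)$. Fix $T$ and $\delta>0$. Take any noise levels $0\le\delta_t\le\delta$ and any positive non-increasing learning rates with*
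$$\eta_0\le\frac{\min\{1/H,\ 1/(\sqrt n\,\delta)\}}{C_\theta\log^{18}(d\tau T/\rho)}.\tag{4}$$
*With probability at least $1-\rho$, the following holds. If $\|v_t-v^\star\|_\infty\le\theta/320$ for some $t\le T$, then*
$$n>(1-\theta)n^\star\qquad\text{and}\qquad\sum_{l<t}\eta_l^2\delta_l^2\ge1+2\log\tau.$$

The learning rate of Theorem 2.1(a) satisfies (4). So for fixed $\tau$ and $r\to\infty$, that algorithm has a sharp transition at $n^\star$. The second conclusion gives $t\ge1/(\eta_0\delta)^2\ge H^2/\delta^2$. Hence the horizon $1/(\eta\delta)^2$ and the term $H^2/\delta^2$ are optimal up to logarithms for these schedules.

We note three limitations. Theorem 2.3 does not cover increasing learning rates or those that violate (4). The hidden powers of the logarithm are large. Our savings in iterations come from using less noise: at the very large $\delta$ prescribed by HaoChen et al., our bounds exceed theirs by powers of $n$.

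## 3 Analysis Overview of SGD with Label Noise (Theorems 2.1 and 2.2)

### 3.1 Warm-up: SGD as Coordinate Descent in the Dual

Write $u_t=v_t^{\odot2}$, $u^\star=v^{\star\odot2}$, $z_t=\log u_t$, $z_S^\star=\log u_S^\star$ and $h_k=\|X_k\|^2/n$. Let $\psi(y)=-2\log(1-y)-2y$. Its Taylor series shows that
$$0\le\psi(y)\le2y^2\quad\text{and}\quad|\psi(y)-y^2|\le|y|^3\qquad\text{for }|y|\le1/4.\tag{5}$$
As long as the iterates stay positive, taking logarithms in (1) gives the exact identity
$$z_t=z_0+X^\top w_t-b_t,\qquad w_t=-2\sum_{l<t}a_l\mathbf e_{i_l},\qquad b_t=\sum_{l<t}\beta_l,\qquad\beta_{l,k}=\psi(a_lx_k^{(i_l)}).\tag{6}$$
We measure progress by the relative entropy
$$D_t=\|u_t\|_1-\|u^\star\|_1-\langle u_S^\star,z_{t,S}-z_S^\star\rangle.$$
Applying $\log y\le y-1$ to $y=v_{t,k}/v_k^\star$ shows that $\|v_t-v^\star\|^2\le D_t$.

The rest of this subsection is heuristic. Pretend that $\beta_l=\eta^2\delta^2h$ exactly. Suppose $\nu\in\mathbb R^n$ satisfies $X^\top\nu=h$ on $S$ and $X^\top\nu<h$ off $S$. Such a vector certifies that $u^\star$ minimizes $\langle h,u\rangle$ among nonnegative interpolators. Let $\zeta_t$ be $w_t-t\eta^2\delta^2\nu$ plus a suitable constant. Then $z_t=X^\top\zeta_t+o_t$, where the offset $o_t$ equals $z_S^\star$ on $S$ and decreases linearly off $S$. Consequently $D_t=F_t(\zeta_t)$ for the convex function
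$$F_t(\zeta)=\sum_{k\in S}u_k^\star\big(e^{\langle X_k,\zeta\rangle}-1-\langle X_k,\zeta\rangle\big)+\sum_{k\notin S}e^{o_{t,k}+\langle X_k,\zeta\rangle}.\tag{7}$$

The gradient $\nabla F_t(\zeta_t)=X(u_t-u^\star)$ is the vector of residuals. So, apart from a slow drift, $\zeta_t$ performs noisy random coordinate descent on $F_t$. The value $F_t(0)$ decays exponentially, and the noise floor of coordinate descent is $n\eta\delta^2$. We therefore expect $D_t\lesssim n\eta\delta^2$ after about $1/(\eta\delta)^2$ steps.

### 3.2 Step 1: Convergence on Regular Data

The true $\beta_l$ depends on the trajectory. Removing its error on $S$ by least squares could magnify that error off $S$ by a factor $r/\sqrt n$. We therefore ask for a correction that is controlled in the sup norm.

**Definition 3.1.** A matrix $X$ is *$A$-regular* for $S$ if its entries are at most $A$ in absolute value and the following hold.

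- **(R1)** Some $\nu$ has $\|\nu\|\le A$, $X_S^\top\nu=h_S$, and $\langle X_k,\nu\rangle\le h_k-1/A$ for $k\notin S$.
- **(R2)** For each $\beta\in\mathbb R^S$, some $\omega(\beta)$ has $\|\omega(\beta)\|\le A\|\beta\|_\infty$, $X_S^\top\omega(\beta)=\beta$, and $\langle X_k,\omega(\beta)\rangle\le A\|\beta\|_\infty$ for $k\notin S$.
- **(R3)** Every $w\in\mathbb R^n$ has $\|w\|\le A\max_k\langle X_k,w\rangle$.

The map $\omega$ need not be linear. Condition (R3) is a one-sided form of the quotient property of Wojtaszczyk (2010). The next theorem assumes nothing else about the data.

**Theorem 3.2.** *Let $A$ exceed a large absolute constant and put $\kappa=A^{-24}$. Suppose $X$ is $A$-regular and $\|z_0\|_\infty,\|z_S^\star\|_\infty\le A$. Choose targets $e^A\ge\mathcal E_0\ge\dots\ge\mathcal E_J\ge e^{-A}$ with $\mathcal E_0\ge D_0$ and $J\le A$. In stage $j=1,\dots,J$, run $\lceil A^4/(\eta\delta)^2\rceil$ steps with stage-dependent values $\eta,\delta>0$ satisfying*
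$$\eta(\mathcal E_{j-1}+\|u^\star\|_1)\le\kappa,\qquad n\eta\delta^2\le\kappa\mathcal E_j.\tag{8}$$
*If the total number of steps $T$ satisfies $A\ge\log(10dT^2/\rho)$, then $D_T\le\mathcal E_J$ with probability at least $1-\rho/2$.*

The proof is in Appendix A. It splits $\beta_l$ into its ideal value, a martingale increment and a small remainder. These are cancelled on $S$ by $\nu$, by least squares and by $\omega$, respectively.

### 3.3 Step 2: Gaussian Data Are Regular above the Threshold

**Theorem 3.3.** *Under (3), with probability at least $1-\rho/2$, the matrix $X$ is $A$-regular for every $A\ge C_\theta\sqrt{\log(d/\rho)}$.*

The reason is that (R2) only requires a slight enlargement of the descent cone of the $\ell_1$ norm. This changes its Gaussian width by a factor close to one. Appendix B gives the proof, and Appendix C combines the two steps into Theorem 2.1.

### 3.4 Step 3: Fast Convergence on the Support

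When $n\ge Cr\log d$, the least squares solution of $X_S^\top\nu=h_S$ is a certificate, as in the Lasso analysis of Wainwright (2009). The drift of $\zeta_t$ can then be kept in the span of the support columns, where $\zeta_t$ is confined. As a result $\zeta_t$ moves only like $\sqrt t$, while $o_t$ falls linearly. The coordinates off $S$ become exponentially small, and what remains is a well-conditioned problem in $r$ variables. Appendix D proves Theorem 2.2 in this way.

## 4 Analysis Overview of the Lower Bound (Theorem 2.3)

We read (6) backwards. Let $\Lambda_t=\sum_{l<t}\eta_l^2\delta_l^2$. We first show, without any certificate, that the iterates stay bounded and that $b_t\approx\Lambda_t\mathbf 1$. If $v_t$ is close to $v^\star$, then $X^\top w_t$ is close to $\Lambda_t-2\log\tau$ on $S$ and is smaller off $S$.

If this level is below $1$, then $w_t$ has negative inner product with every column off $S$, which is impossible for $n\le d/3$. Otherwise a multiple of $w_t$ is an approximate $\ell_1$ certificate, and none exists when $n\le(1-\theta)n^\star$. Appendix E has the details.

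## 5 Conclusion

In the quadratically-parameterized model, SGD with label noise matches the sample complexity of $\ell_1$ minimization, including the constant. It does so in polynomial time, at any noise level and with a constant learning rate. It remains open whether schedules outside the scope of Theorem 2.3 can beat this threshold.

## A Proof of Step 1 (Theorem 3.2)

The data are fixed in this section, and $\mathbb E_l$ is the expectation given the first $l$ steps. Constants $C$ do not depend on $A$, so we may assume $A$ exceeds them. A *bad event* is the failure of one application of the martingale inequality in Lemma F.1. Each has probability at most $e^{-A}$. We work outside all bad events and count them at the end.

Put $\sigma_l=\eta_l\delta_l$ and define $\mu_l$ and $g_l$ by
$$\beta_l=\sigma_l^2h+\mu_l+g_l,\qquad\mu_l=\sigma_l^2\big((x^{(i_l)})^{\odot2}-h\big).$$
We first bound the two error terms. This lemma needs only the bound on the entries of $X$, and it holds for any schedule.

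**Lemma A.1.** *Suppose $\sigma_l\le\bar\sigma$ on a fixed time interval. For $s\le t$ in that interval, let sums run over $s\le l<t$ and put $\Lambda=\sum\sigma_l^2$.*

*(i) Outside $2d$ bad events for each $s$, we have $\|\sum\mu_l\|_\infty\le A^3\bar\sigma(1+\Lambda)$.*

*(ii) Let $\chi\le A^{-12}$. If $a_l^2\le\chi$ for $s\le l<t$ and $\sum\eta_l^2R_l^2\le CA^2\chi(1+\Lambda)$, then*
$$\sum a_l^2\le C(1+\Lambda),\qquad\sum\|g_l\|_\infty\le CA^3\sqrt\chi\,(1+\Lambda).$$

*Proof.* The variables $\mu_{l,k}$ are martingale differences bounded by $A^2\sigma_l^2$. Lemma F.1 applied to $\pm\mu_{l,k}$ with $\alpha=1/(A\bar\sigma)$ gives (i).

The first bound in (ii) follows from $a_l^2\le2\sigma_l^2+2\eta_l^2R_l^2$. By (5),
$$\|g_l\|_\infty\le A^2|a_l^2-\sigma_l^2|+A^3|a_l|^3\le A^2\eta_l^2R_l^2+2A^2\sigma_l\eta_l|R_l|+A^3\sqrt\chi\,a_l^2.$$
Cauchy–Schwarz gives $\sum\sigma_l\eta_l|R_l|\le CA\sqrt\chi(1+\Lambda)$. Summing proves the second bound. ∎

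Next we isolate a single stage.

**Definition A.2 (segment).** A *segment at level $\mathcal E$* is an interval $[t_0,t_1]$ with constant $\eta,\delta$ such that
$$D_{t_0}\le\mathcal E,\qquad\eta M\le\kappa,\qquad n\lambda\le\kappa\mathcal E,$$
where $M=\mathcal E+\|u^\star\|_1$ and $\lambda=\eta\delta^2$. Put $\sigma=\eta\delta$, so that $\sigma^2=\eta\lambda$. Let $t_\dagger$ be the first time in the segment with $D_t>4\mathcal E$, or $t_1$ if there is none.

Martingale increments that involve the iterates are set to zero from $t_\dagger$ on. For $l<t_\dagger$, the inequality $\|v_l-v^\star\|^2\le D_l$ gives
$$\|u_l\|_1\le8M,\qquad\|u_l-u^\star\|_1^2\le\|v_l-v^\star\|^2\|v_l+v^\star\|^2\le8MD_l.$$
It follows that
$$R_l^2\le8A^2MD_l,\qquad n\sigma^2\le\kappa\eta M\le\kappa^2,\qquad|a_l|\le6A\eta M+\sigma\le\sqrt{\eta M}.\tag{9}$$
In particular, (5) and (6) apply up to time $t_\dagger$.

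**Lemma A.3.** *Outside one bad event for each $s$, for $t_0\le s\le t\le t_\dagger$,*
$$D_t+\sum_{l=s}^{t-1}\eta R_l^2\le D_s+CA^2M\sigma^2(t-s)+8A\lambda.$$
*Consequently Lemma A.1(ii) applies with $\chi=\eta M$.*

*Proof.* Write $x=x^{(i_l)}$. By (1) and (5),
$$\begin{aligned}D_{l+1}-D_l&=-2a_lR_l+\sum_k\big(u_{l,k}a_l^2x_k^2+u_k^\star\psi(a_lx_k)\big)\le-2a_lR_l+CA^2Ma_l^2\\&\le-\tfrac32\eta R_l^2+2\eta R_l\xi_l+CA^2M\sigma^2.\end{aligned}\tag{10}$$
Given the past and $i_l$, the variable $2\eta R_l\xi_l$ has mean zero and square $4\lambda\eta R_l^2$. It vanishes if $\delta=0$. Otherwise Lemma F.1 with $\alpha=1/(8\lambda)$ bounds its sum by $\frac12\sum\eta R_l^2+8A\lambda$. Summing (10) proves the inequality. Multiplying it by $\eta$ and using (9) proves the last claim. ∎

We now make the change of variables from the warm-up exact.

**Definition A.4 (frame).** A *frame* on a segment is an adapted sequence
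$$\zeta_{l+1}=\zeta_l-2a_l\mathbf e_{i_l}-p_l\in\mathbb R^n$$
whose offset $o_l=z_l-X^\top\zeta_l$ equals $z_S^\star$ on $S$. It is *good* on a given outcome if the following hold.

- **(G1)** $o_{t,k}\le o_{s,k}+A^{-2}$ for all $k$ and all $t_0\le s\le t\le t_\dagger$.
- **(G2)** $\|p_l\|^2+|\langle p_l,\zeta_s\rangle|\le CA^{11}(\sigma^2+a_l^2)$ for all $t_0\le s\le l<t_\dagger$.

Note that $o_{l+1}-o_l=X^\top p_l-\beta_l$. Define $F_l$ by (7). Then $F_l(\zeta_l)=D_l$ and $\nabla F_l(\zeta_l)=X(u_l-u^\star)$. Condition (G1) gives $F_l(\zeta_s)\le e^{A^{-2}}D_s$ for $l\ge s$.

The next lemma is the coordinate descent estimate.

**Lemma A.5.** *Let $\delta>0$, and take a window $t_0\le s<s+m\le t_\dagger$. Let $(\bar\zeta,\bar F)$ be either $(\zeta_s,e^{A^{-2}}D_s)$ or $(0,e^{-A^2})$. Suppose the frame is good and $F_l(\bar\zeta)\le\bar F$ for $s\le l<s+m$. Put*
$$B=\eta D_s+Am\sigma^2,\qquad Q=\|\zeta_s-\bar\zeta\|^2+\frac{4\eta m}n\bar F+A^{12}B.$$
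*Outside two bad events for each window, $\|\zeta_{s+m}-\bar\zeta\|^2\le2Q$ and*
$$\frac1m\sum_{l=s}^{s+m-1}D_l\le(1+A^{-2})\Big(\bar F+\frac{n\|\zeta_s-\bar\zeta\|^2}{4\eta m}+\frac{A^{12}n}{4m}D_s+\frac{A^{13}}4n\lambda\Big).\tag{11}$$

*Proof.* Let $\Delta_l=\zeta_l-\bar\zeta$ and $\Psi_t=\|\Delta_t\|^2+\frac{4\eta}n\sum_{l=s}^{t-1}D_l$. Both claims follow from $\Psi_{s+m}\le(1+A^{-2})Q$. We prove this bound for $\Psi_t$ by induction on $t$. It holds at $t=s$.

Put $Z_l=-4a_l\Delta_{l,i_l}$ and $Y_l=Z_l-\mathbb E_lZ_l$. Expanding the square and using (G2),
$$\|\Delta_{l+1}\|^2\le\|\Delta_l\|^2+Z_l+CA^{11}(\sigma^2+a_l^2).$$
By convexity,
$$\mathbb E_lZ_l=-\frac{4\eta}n\langle\nabla F_l(\zeta_l),\Delta_l\rangle\le-\frac{4\eta}n(D_l-\bar F).$$
Lemma A.3 shows that $\sum(\sigma^2+a_l^2)\le CB$ over the window. Hence
$$\Psi_t\le Q+\sum_{l=s}^{t-1}Y_l.$$

We have $Y_l^2+\mathbb E_lY_l^2\le2Z_l^2+3\mathbb E_lZ_l^2$ and $Z_l^2\le16a_l^2\|\Delta_l\|^2$. The bound on $R_l^2$ in (9) holds for every value of $i_l$, and $\mathbb E_l\Delta_{l,i_l}^2=\|\Delta_l\|^2/n$. Therefore
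$$\mathbb E_lZ_l^2\le C\Big(\sigma^2+A^2\kappa\frac\eta nD_l\Big)\|\Delta_l\|^2.$$
By induction $\|\Delta_l\|^2\le2Q$ for $l<t$, so
$$\sum_{l=s}^{t-1}(Y_l^2+\mathbb E_lY_l^2)\le CQ(B+A^2\kappa\Psi_t).$$
The number $Q$ is known at time $s$. Lemma F.1 with $\alpha=A^4/Q$ gives
$$\sum_{l=s}^{t-1}Y_l\le CA^4B+CA^6\kappa\Psi_t+A^{-3}Q\le2A^{-3}Q+A^{-3}\Psi_t.$$
Rearranging completes the induction. ∎

We then pass from averages to individual iterates.

**Lemma A.6.** *If $\delta>0$ and the frame is good, then $t_\dagger=t_1$ and $D_t\le4\mathcal E$ on the whole segment. Moreover, for $t_0\le t-m<t\le t_1$,*
$$D_t\le\frac3m\sum_{l=t-m}^{t-1}D_l+3A^{14}n\lambda.\tag{12}$$

*Proof.* Fix $t_0<t\le t_\dagger$ and let $\bar D_m$ be the average of $D_{t-m},\dots,D_{t-1}$. We claim that
$$\bar D_m\le(1+1/A)D_{t-m}+A^{13}n\lambda.\tag{13}$$
For $m\ge nA^{14}$, this follows from (11) with $\bar\zeta=\zeta_{t-m}$. For smaller $m$ it follows from Lemma A.3, because $A^2M\sigma^2m\le A^{16}\kappa n\lambda$.

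By (13), $D_{t-m}\ge(1-1/A)\bar D_m-A^{13}n\lambda$. Substituting this into $(m-1)\bar D_{m-1}=m\bar D_m-D_{t-m}$ gives, for $m\ge2$,
$$\bar D_{m-1}\le\Big(1+\frac1{A(m-1)}\Big)\bar D_m+\frac{A^{13}n\lambda}{m-1}.$$
The harmonic sum is at most $1+\log T\le A$. Iterating gives $D_{t-1}=\bar D_1\le e(\bar D_m+A^{14}n\lambda)$. Lemma A.3 gives $D_t\le D_{t-1}+9A\lambda$, which proves (12) for $t\le t_\dagger$.

Finally, take $m=t-t_0$ in (12) and (13). Then $D_t\le3(1+1/A)\mathcal E+6A^{14}\kappa\mathcal E<4\mathcal E$ for every $t\le t_\dagger$. Hence $t_\dagger=t_1$. ∎

*Proof of Theorem 3.2.* There are at most $2dT+T+2T^2\le5dT^2$ bad events, with total probability at most $\rho/2$.

By (R2), $X_S$ has full column rank. Let $P=X_S(X_S^\top X_S)^{-1}$. Since $P\beta$ is the shortest solution of $X_S^\top w=\beta$, we have $\|P\beta\|\le A\|\beta\|_\infty$. Define one sequence for all stages by
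$$\zeta_0=-\omega(z_S^\star-z_{0,S}),\qquad p_l=\sigma_l^2\nu+P\mu_{l,S}+\omega(g_{l,S}).$$
Then $X_S^\top p_l=\beta_{l,S}$, so this is a frame. Also $o_{0,k}\le3A^2$ for all $k$.

We show by induction that stage $j$ ends with $D\le\mathcal E_j$. Suppose the earlier stages ended without being stopped and met their targets. Then stage $j$ is a segment at level $\mathcal E_{j-1}$.

*Condition (G1).* Let $t_0\le s\le t\le t_\dagger$ and $\Lambda=(t-s)\sigma^2\le2A^4$. Use (R1), (R2), $\|X_k\|\le\sqrt nA$, Lemma A.1 and (9). For $k\notin S$ they give
$$\begin{aligned}o_{t,k}-o_{s,k}&\le-\frac\Lambda A+(\sqrt nA^2+1)\Big\|\sum\mu_l\Big\|_\infty+(A+1)\sum\|g_l\|_\infty\\&\le-\frac\Lambda A+CA^9\kappa+CA^8\sqrt\kappa\le-\frac\Lambda A+A^{-2}.\end{aligned}\tag{14}$$

*Condition (G2).* By (5), $\|p_l\|\le CA^3(\sigma_l^2+a_l^2)$ and $\|\beta_l\|_\infty\le2A^2a_l^2$. Let $t<t_\dagger$. Lemma A.1, summed over at most $A$ stages, gives $\sum_{l<t}(\sigma_l^2+a_l^2)\le CA^5$. Hence $\sum_{l<t}\|p_l\|\le CA^8$ and $\|b_t\|_\infty\le CA^7$. Moreover $z_{t,k}\le\log(8M)\le CA$. So (R3) and (6) give $\|w_t\|\le CA^8$. Since $\zeta_t=\zeta_0+w_t-\sum_{l<t}p_l$, we obtain $\|\zeta_t\|\le CA^8$, and (G2) follows.

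*Progress.* The frame is good, so Lemma A.6 applies. Let $m=\lceil(t_1-t_0)/2\rceil$ and $s=t_1-m$. Then $(s-t_0)\sigma^2\ge A^4/3$. Summing (14) over the stages shows that, for $s\le l<t_1$,
$$F_l(0)\le d\exp(3A^2+1-A^3/3)\le e^{-A^2}.$$
Apply (11) with $\bar\zeta=0$, using $1/m\le2\eta\lambda/A^4$, $\|\zeta_s\|\le CA^8$ and $\eta D_s\le4\kappa$. The average over the window is at most $2e^{-A^2}+A^{13}n\lambda$. By (12) and (8),
$$D_{t_1}\le6e^{-A^2}+4A^{14}\kappa\mathcal E_j\le\mathcal E_j.\qquad∎$$

## B Proof of Step 2 (Theorem 3.3)

We work on the event of Lemma F.3, which gives the entry bound and (R3). Let $\gamma=\theta/40$, and let $L$ attain the minimum in (2). For $G\sim\mathcal N(0,I_d)$, define
$$q^0_k=G_k-L\quad(k\in S),\qquad q^0_k=(G_k-L)_+\quad(k\notin S).\tag{15}$$
Then $\mathbb E\|q^0\|^2=n^\star\ge r(1+L^2)$.

*An enlarged descent cone.* Let
$$\mathcal K=\{q:\ q_{\bar S}\ge0,\ \langle\mathbf 1,q_S\rangle+\|q_{\bar S}\|_1\le\gamma\|q\|_1\}.$$
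Put $L'=L/(1-\gamma)$. For a unit vector $q\in\mathcal K$,
$$\langle G,q\rangle\le\langle G,q\rangle+L'\big(\gamma\|q\|_1-\langle\mathbf 1,q_S\rangle-\|q_{\bar S}\|_1\big)\le\|q^0\|+2\gamma L'\sqrt r.$$
By (3), $\sqrt{n^\star}\le(1-10\gamma)\sqrt n$. So the unit vectors of $\mathcal K$ have Gaussian width at most $(1+4\gamma)\sqrt{n^\star}\le(1-6\gamma)\sqrt n$. By Lemma F.2, with probability at least $1-\rho/4$,
$$\|Xq\|\ge\gamma\sqrt n\,\|q\|\qquad\text{for all }q\in\mathcal K.\tag{16}$$

*A family of certificates.* We claim that whenever $\|\beta-\mathbf 1_S\|_\infty\le\gamma$, some $W(\beta)$ satisfies
$$\|W(\beta)\|\le2/\gamma,\qquad X_S^\top W(\beta)=\beta,\qquad\langle X_k,W(\beta)\rangle\le1-\gamma\quad(k\notin S).$$
Suppose not. Then the compact convex set $\{X^\top w:\|w\|\le2/\gamma\}$ is disjoint from the closed convex set $\{p:p_S=\beta,\ p_{\bar S}\le1-\gamma\}$. Strict separation gives a vector $q$ with $q_{\bar S}\ge0$ and
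$$\langle\beta,q_S\rangle+(1-\gamma)\|q_{\bar S}\|_1<-(2/\gamma)\|Xq\|.$$
The left side is negative, so $q\in\mathcal K$. It is also at least $-2\sqrt r\|q\|$, while (16) makes the right side at most $-2\sqrt n\|q\|$. This contradicts $n\ge r$.

*Conditions (R1) and (R2).* Lemma F.3 gives $\|h-\mathbf 1\|_\infty\le\gamma/2$. So $\nu=W(h_S)$ satisfies (R1) with margin $\gamma/2$. The same lemma gives $s_{\min}(X_S)\ge\gamma\sqrt n$. Hence $\|P\mathbf 1_S\|\le1/\gamma$, and $|\langle X_k,P\mathbf 1_S\rangle|\le C_\theta\sqrt{\log(d/\rho)}$ for $k\notin S$. For $\|\beta\|_\infty=1$, set
$$\omega(\beta)=\big(W(\mathbf 1_S+\gamma\beta)-P\mathbf 1_S\big)/\gamma,$$
and extend by positive homogeneity. This proves (R2). ∎

**Remark B.1 (signed model).** The signed model is our model with data matrix $[X,-X]$, where $u^\star$ lists the positive and negative parts of the target. After flipping the signs of some columns, we may assume the target is nonnegative.

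Drop the constraint $q_{\bar S}\ge0$ from $\mathcal K$, and use $(|G_k|-L)_+$ off $S$ in (2) and (15). The same separation argument then gives $|\langle X_k,W(\beta)\rangle|\le1-\gamma$ for $k\notin S$. This yields (R1) and (R2) for both columns $\pm X_k$. For $k\in S$, the column $-X_k$ has inner products $-h_k$ and $-\beta_k$ with $\nu$ and $\omega(\beta)$, which are admissible. Condition (R3) is inherited from $X$. So $[X,-X]$ is regular, and Appendix C applies unchanged.

## C Proof of Theorem 2.1

Take $A=C_\theta\mathsf L$ and $\mathcal E_0=2AH$. Then $\|z_0\|_\infty,\|z_S^\star\|_\infty\le A$ and $D_0\le\|v_0\|^2+2A\|v^\star\|^2\le\mathcal E_0$.

For (a), take $J=1$, $\mathcal E_1=\epsilon^2$ and
$$\eta=\kappa\min\{1/(3AH),\ \epsilon^2/(n\delta^2)\}.$$
This satisfies (8), and $T=\lceil A^4/(\eta\delta)^2\rceil$.

For (b), take $J=\lceil\log_2(\mathcal E_0/\epsilon^2)\rceil$ and $\mathcal E_j=\max\{2^{-j}\mathcal E_0,\epsilon^2\}$. In each stage, choose $\eta$ and $\delta$ so that both inequalities in (8) are equalities. Each stage then has at most $2A^{52}n(2+\|v^\star\|^2/\epsilon^2)$ steps.

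In both cases $J$, $\log T$ and $|\log\mathcal E_j|$ are at most $C(\mathsf L+\log A)$. So the remaining hypotheses of Theorem 3.2 hold when $C_\theta$ is large. Theorems 3.2 and 3.3 give $\|v_T-v^\star\|^2\le D_T\le\epsilon^2$ with probability at least $1-\rho$. ∎

## D Proof of Theorem 2.2

Take $\rho=10^{-3}$ and $A=C\mathsf L$. The schedule below satisfies $A\ge\log(10dT^2/\rho)$, as in Appendix C. We work on the events of Theorem 3.3, with $\theta=1$, and Lemma F.3. Since $n\ge Cr\log d$, we have $s_{\min}(X_S)\ge\sqrt n/2$, $\|h-\mathbf 1\|_\infty\le1/4$ and $\|Ph_S\|\le4\sqrt{r/n}$. Hence
$$\langle X_k,Ph_S\rangle\le1/4\le h_k-1/2\qquad(k\notin S).$$
Define the three learning rates and an intermediate target by
$$\eta^{(2)}=\kappa\min\Big\{\frac1{5nr},\frac1{n\delta^2}\Big\},\qquad\eta^{(1)}=\min\Big\{\frac\kappa{3AH},\eta^{(2)}\Big\},$$
$$\eta^{(3)}=\min\Big\{\frac{\kappa\epsilon^2}{r\delta^2},\eta^{(2)}\Big\},\qquad\mathcal E_1=\frac{n\eta^{(2)}\delta^2}\kappa\le1.$$
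If the last stage has no noise, take $\eta^{(3)}=\eta^{(2)}$. The stage lengths are
$$T_1=\lceil A^4/(\eta^{(1)}\delta)^2\rceil,\qquad T_2=\lceil nA^{28}/(\eta^{(2)}\delta)^2\rceil,\qquad T_3=\lceil A^2/\eta^{(3)}\rceil.$$
Their sum obeys the stated bound, because $A^2/\eta^{(2)}\le T_2$.

**Stage 1.** Theorem 3.2 gives $D_{T_1}\le\mathcal E_1$.

**Stage 2.** This is a segment at level $\mathcal E_1$ with $\eta M\le\kappa/n$. Since $z_S^\star=0$, a frame is given by $\zeta_{t_0}=Pz_{t_0,S}$ and $p_l=P\beta_{l,S}$. As in (14), for $k\notin S$ and $\Lambda=(t-s)\sigma^2$,
$$\begin{aligned}o_{t,k}-o_{s,k}&\le-\frac\Lambda2+(\sqrt nA^2+1)\Big(\Big\|\sum\mu_l\Big\|_\infty+\sum\|g_l\|_\infty\Big)\\&\le-\frac\Lambda2+CA^5\sqrt\kappa\,(1+\Lambda)\le-\frac\Lambda4+A^{-2}.\end{aligned}$$
This gives (G1).

For (G2), note that $\|p_l\|\le2A^3a_l^2$ and that $p_l$ lies in the range of $X_S$. The projection of $\zeta_s$ onto that range is $Pz_{s,S}$. It has norm at most $5A$, because $D_s\le4$ forces $\|z_{s,S}\|_\infty\le5$. So the frame is good, and Lemma A.6 gives $D_{t_1}\le4$.

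Now apply Lemma A.5 to the whole stage with $\bar\zeta=\zeta_{t_0}$. Let $\Lambda=T_2\sigma^2\ge nA^{28}$. Since $\eta T_2\mathcal E_1/n=\Lambda/\kappa$, we get $\|\zeta_{t_1}-\zeta_{t_0}\|^2\le CA^{24}\Lambda$. For $k\notin S$ we have $u_{t_0,k}\le D_{t_0}\le1$, so
$$z_{t_1,k}\le-\Lambda/4+1+C\sqrt nA^{13}\sqrt\Lambda\le-A^{27}.$$

**Stage 3.** This is a segment at level $4$ with $M\le5r$, $r\lambda\le\kappa\epsilon^2$ and $\eta T_3\le2A^2$. Lemma A.3 gives $D_t+\sum\eta R_l^2\le5$, so the segment is never stopped. Since $\beta_l\ge0$, for every $k$,
$$z_{t,k}-z_{t_0,k}\le2A\sum\eta|R_l|+2\sum\eta\xi_lx_k^{(i_l)}\le CA^2.$$
Here the first sum is bounded by Cauchy–Schwarz and the second by Lemma F.1 with $\alpha=1$.

Let $\mathcal G_t$ be the event that $D_l\le5$ and $\|u_{l,\bar S}\|_1\le e^{-A^2}$ for all $t_0\le l\le t$. We have shown that $\mathcal G_T$ holds outside the bad events. On $\mathcal G_l$ we have $u_{l,k}\ge e^{-6}$ for $k\in S$. Using $u-1-\log u\le(u-1)^2/u$, we get
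$$\mathbb E_lR_l^2\ge\tfrac18\|u_{l,S}-\mathbf 1\|^2-A^2\|u_{l,\bar S}\|_1^2\ge cD_l-e^{-A^2}.$$
Taking expectations in (10),
$$\mathbb E[D_{l+1}\mathbf 1_{\mathcal G_{l+1}}]\le(1-c\eta)\,\mathbb E[D_l\mathbf 1_{\mathcal G_l}]+C\eta\big(e^{-A^2}+A^2\kappa\epsilon^2\big).$$
Iterating gives $\mathbb E[D_T\mathbf 1_{\mathcal G_T}]\le Ce^{-cA^2}+CA^2\kappa\epsilon^2\le\rho\epsilon^2$. Markov's inequality and a union bound give $D_T\le\epsilon^2$ with probability at least $1-4\rho$. ∎

## E Proof of Theorem 2.3

Let $\gamma=\theta/40$ and $A=C_\theta\log(d\tau T/\rho)$. Choose the constant in (4) so that its denominator is at least $A^{18}$. Write $\Lambda_t=\sum_{l<t}\sigma_l^2$. We first show that the approximation $b_t\approx\Lambda_t\mathbf 1$ holds whether or not recovery is possible.

**Lemma E.1.** *Fix data in the event of Lemma F.3. With probability at least $1-\rho/2$, identity (6) holds for all $t\le T$ and*
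$$\|b_t-\Lambda_t\mathbf 1\|_\infty\le\frac{\gamma(1+\Lambda_t)}{2(1+2\log\tau)}.\tag{17}$$

*Proof.* Put $M=A^5(H+n\eta_0\delta^2)$, $\chi=\eta_0M$ and $\bar\sigma=\eta_0\delta$. By (4), $\bar\sigma^2\le\chi\le A^{-12}$. Let $N_t=\|u_t\|_1$, and let $t_\dagger$ be the first time with $N_t>3M$, or $T$ if there is none. For $l<t_\dagger$ we have $|R_l|\le4AM$, and therefore
$$a_l^2\le3A^{-5}\eta_lM\le\chi,\qquad|N_{l+1}-N_l|\le M/A.\tag{18}$$

*The estimate holds up to $t_\dagger$.* These bounds suffice for (10). Multiply (10) by $\eta_l$ and sum. Since the learning rates do not increase, $\sum_{l<t}\eta_l(D_{l+1}-D_l)\ge-\eta_0D_0\ge-\chi$. Apply Lemma F.1 to $2\eta_l^2R_l\xi_l$ with $\alpha=1/(8\bar\sigma^2)$. This gives
$$\sum_{l<t}\eta_l^2R_l^2\le\chi+CA^2\chi\Lambda_t+8A\bar\sigma^2\le CA^2\chi(1+\Lambda_t).$$
By Lemma A.1, $\|b_t-\Lambda_th\|_\infty\le CA^{-3}(1+\Lambda_t)$. The assumption on $n$ gives $\|h-\mathbf 1\|_\infty\le\gamma/(4+8\log\tau)$. So (17) holds for $t\le t_\dagger$.

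*A large norm forces large predictions.* Suppose $l<t_\dagger$, $N_l\ge M$, and (17) holds at time $l$. Let $\ell=\log(N_l/(\tau^2d))\ge1$. By (6), Jensen's inequality and (17),
$$\langle Xu_l,w_l\rangle=\langle u_l,z_l-z_0+b_l\rangle\ge N_l\Big(\ell+\frac{\Lambda_l-1}2\Big)\ge\frac{N_l(\ell+\Lambda_l)}2.$$
Lemma F.3(iii) gives $\|w_l\|\le20(\ell+\log d+2\Lambda_l+1)\le CA(\ell+\Lambda_l)$. Thus $\phi:=\|Xu_l\|^2/n$ satisfies
$$\phi\ge\frac{cM^2}{nA^2}\ge c\max\{A^8r,\ A^3M\eta_0\delta^2\},\tag{19}$$
where we used $H\ge\max\{n,r\}$.

*Large predictions reduce the norm.* Let $f=\langle x^{(i_l)},u_l\rangle$ and $U=N_{l+1}-N_l$. By (1), $|U+2a_lf|\le3A^2Ma_l^2$. We have $\mathbb E_lf^2=\phi$ and $\mathbb E_l(y^{(i_l)})^2\le2r$. So (19) implies
$$\mathbb E_l[2a_lf]\ge2\eta_l\big(\phi-\sqrt{2r\phi}\big)\ge\tfrac32\eta_l\phi,$$
$$3A^2M\,\mathbb E_la_l^2\le3A^2M\eta_l(3\eta_l\phi+\eta_0\delta^2)\le\tfrac12\eta_l\phi.$$
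Hence $\mathbb E_lU\le-\eta_l\phi$. Using (18) as well,
$$\mathbb E_lU^2\le8\,\mathbb E_l[a_l^2f^2]+18A^4M^2\,\mathbb E_la_l^4\le CA^{-5}M\eta_l\phi.$$
Since $|AU/M|\le1$ and $e^y\le1+y+y^2$ on $[-1,1]$, we conclude that $\mathbb E_le^{AU/M}\le1$.

*The run is never stopped.* Start the process $e^{AN_t/M}$ at any time $s$ with $M\le N_s\le2M$. Stop it when $N_t$ leaves $[M,3M]$ or (17) fails. It is a supermartingale, so it exceeds $e^{3A}$ with probability at most $e^{-A}$. Since $N_0<M$ and the steps obey (18), exceeding $3M$ requires such an excursion. A union bound over $s$ and the $2d+1$ earlier bad events completes the proof. ∎

Next we rule out approximate certificates below the threshold.

**Lemma E.2.** *Let $\mathcal C=\{q:q_{\bar S}\ge0,\ \langle\mathbf 1,q\rangle\le-2\gamma\|q\|_1\}$. Under the hypotheses of Theorem 2.3, suppose $n\le(1-\theta)n^\star$. With probability at least $1-\rho/4$, every $w\ne0$ has $\langle X^\top w,q\rangle>0$ for some $q\in\mathcal C$.*

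*Proof.* The minimizer in (2) satisfies $rL=(d-r)\mathbb E(G_1-L)_+$. Since $d-r\ge9r$ and $\mathbb E(G_1-\frac12)_+>0.19$, we have $L\ge1/2$. Gaussian integration by parts gives
$$L\,\mathbb E(G_1-L)_+^2\le\mathbb E[G_1(G_1-L)_+^2]=2\,\mathbb E(G_1-L)_+.$$
Hence $(d-r)\mathbb E(G_1-L)_+^2\le2r$.

Take $q^0$ from (15). The sum $\langle\mathbf 1,q^0\rangle$ has mean zero, and $\|q^0\|_1$ has mean at most $4rL$. Both have variance at most $3r$. The norm $\|q^0\|$ is a $1$-Lipschitz function of $G$. By Chebyshev's inequality, with probability at least $3/4$,
$$|\langle\mathbf 1,q^0\rangle|+|\langle G,\mathbf 1_S\rangle|\le C\sqrt r,\qquad\|q^0\|_1\le4rL+C\sqrt r,\qquad\big|\|q^0\|-\sqrt{n^\star}\big|\le C.$$
On this event put $q=q^0-13\gamma L\mathbf 1_S$. For $r\ge C_\theta$ we have $\|q\|_1\le6rL$ and $\langle\mathbf 1,q\rangle\le-12\gamma rL$, so $q\in\mathcal C$. The identity $\langle G,q^0\rangle=\|q^0\|^2+L\langle\mathbf 1,q^0\rangle$ and the bound $L\sqrt r\le\sqrt{n^\star}$ give
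$$\langle G,q\rangle\ge n^\star-C\sqrt{n^\star},\qquad\|q\|\le(1+13\gamma)\sqrt{n^\star}+C.$$

So the maximum of $\langle G,\cdot\rangle$ over the unit vectors of $\mathcal C$ exceeds $(1-14\gamma)\sqrt{n^\star}$ with probability at least $3/4$. This maximum has variance at most one, so its mean is at least $(1-15\gamma)\sqrt{n^\star}$. On the other hand, $\sqrt n\le(1-20\gamma)\sqrt{n^\star}$. Lemma F.2 proves the claim with failure probability at most $e^{-c\gamma^2n^\star}\le\rho/4$. ∎

*Proof of Theorem 2.3.* Work on the events of Lemmas F.3 and E.1. If $n\le(1-\theta)n^\star$, work also on the event of Lemma E.2. Suppose $\|v_t-v^\star\|_\infty\le\gamma/8$. Then $|z_{t,k}|\le\gamma/2$ on $S$ and $z_{t,k}\le-2$ off $S$.

Put $K=\Lambda_t-2\log\tau$, so that $1+\Lambda_t\le(1+|K|)(1+2\log\tau)$. By (6) and (17),
$$|\langle X_k,w_t\rangle-K|\le\gamma(1+|K|)\quad(k\in S),$$
$$\langle X_k,w_t\rangle\le K+\gamma(1+|K|)-2\quad(k\notin S).$$
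If $K<1$, the second bound is negative, which contradicts Lemma F.3(iii). Hence $K\ge1$. This is the second conclusion of the theorem.

The first bound now shows that $w_t\ne0$. For every $q\in\mathcal C$, the two bounds give
$$\langle X^\top w_t,q\rangle\le K\big(\langle\mathbf 1,q\rangle+2\gamma\|q\|_1\big)\le0.$$
This contradicts Lemma E.2 unless $n>(1-\theta)n^\star$. ∎

## F Helper Lemmas

The first lemma is a standard self-normalized inequality (Bercu and Touati, 2008; Delyon, 2009).

**Lemma F.1.** *Let $(Y_l)_{l\ge s}$ be bounded martingale differences, and let $\alpha>0$ be known at time $s$. With probability at least $1-e^{-A}$, for all $t\ge s$,*
$$\sum_{l=s}^{t-1}Y_l\le\frac\alpha2\sum_{l=s}^{t-1}(Y_l^2+\mathbb E_lY_l^2)+\frac A\alpha.$$

*Proof.* The derivative of $\log(1+y+y^2/2)-y+y^2/2$ has the sign of $y$. Hence $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$. It follows that $\exp\sum_l\big(\alpha Y_l-\frac{\alpha^2}2(Y_l^2+\mathbb E_lY_l^2)\big)$ is a supermartingale. The maximal inequality gives the claim. ∎

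The Gaussian width of a compact set $V$ is $\operatorname{wid}(V)=\mathbb E\max_{q\in V}\langle G,q\rangle$. By the Gaussian Poincaré inequality, a $1$-Lipschitz function of $G$ has variance at most one. In particular, the unit sphere of $\mathbb R^n$ has width between $\sqrt{n-1}$ and $\sqrt n$. We quote the min-max inequality of Gordon (1985), combined with Gaussian concentration.

**Lemma F.2.** *Let $\Gamma$ be a standard Gaussian matrix, and let $U,V$ be nonempty compact sets of unit vectors of matching dimensions. For $x>0$, with probability at least $1-e^{-x^2/2}$,*
$$\min_{p\in U}\max_{q\in V}p^\top\Gamma q\ge\operatorname{wid}(V)-\operatorname{wid}(U)-x.$$

**Lemma F.3.** *Let $\iota=\log(d/\rho)$, $C\iota\le n\le d/3$ and $r\le d/10$. With probability at least $1-\rho/4$, the following hold.*

*(i) All entries of $X$ are at most $C\sqrt\iota$ in absolute value.*

*(ii) $\|h-\mathbf 1\|_\infty\le C\sqrt{\iota/n}$ and $\|Xu^\star\|^2\le2n\|u^\star\|^2$.*

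*(iii) $\max_{k\notin S}\langle X_k,w\rangle\ge\|w\|/20$ for all $w\in\mathbb R^n$.*

*(iv) If $n\ge r$, the least singular value satisfies $s_{\min}(X_S)\ge\sqrt n-\sqrt r-C\sqrt\iota$. Moreover $|\langle X_k,w\rangle|\le C\sqrt\iota\|w\|$ for $k\notin S$ and $w\in\{P\mathbf 1_S,Ph_S\}$.*

*Proof.* Parts (i) and (ii) follow from Gaussian and chi-square tail bounds and a union bound. The singular value bound is Lemma F.2 applied to two spheres. The two vectors in (iv) depend only on $X_S$, so their inner products with the other columns are conditionally Gaussian.

For (iii), let $V$ be the set of nonnegative unit vectors supported off $S$. The maximum of $\langle G,\cdot\rangle$ over $V$ equals $\|(G_{\bar S})_+\|$ when some coordinate of $G_{\bar S}$ is positive. It is always at least $G_k$ for any fixed $k\notin S$. Hence
$$\operatorname{wid}(V)\ge\sqrt{(d-r)/2-1}-1\ge0.67\sqrt d-2.$$
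Since $\sqrt n\le0.58\sqrt d$, Lemma F.2 shows that with probability at least $1-e^{-cd}$, every unit vector $w$ has $\langle X^\top w,q\rangle\ge\sqrt d/20$ for some $q\in V$. As $q\ge0$ and $\|q\|_1\le\sqrt d$, part (iii) follows. ∎
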